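# WHAT A PATH MOMENT IS WORTH: SHARP RATES FOR INCOMPATIBLE MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model can generate different distributions under two reveal schedules that agree on how often every set of at most $k$ prediction steps occurs together. The known bound that improves with $k$ needs every prediction to be multiplicatively close to a conditional of one joint distribution, and this hypothesis fails on a pretrained model. We determine what matching $k$ path moments guarantees when the predictor is only accurate on average. If the average is the excess training loss $\mathcal E$, higher moments add nothing: the worst-case total variation is exactly $1-\mathrm e^{-\mathcal E}$ at every degree that does not already identify the schedule. If the average is a squared Hellinger error $\Lambda$ accumulated along the model's own rollouts, the worst case on $d$ positions is $\Theta(\min\{1,d\Lambda/k^2\})$ at all these degrees. The constants are absolute, and $\Lambda$ is measured under only one of the two schedules. If that schedule is Markov, as the uniform random order is, the bound improves to $O((1+\Lambda)\log^2 d/k)$, which for $\Lambda\ge1$ is optimal up to the logarithms.

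## 1 Introduction

A masked diffusion model fills in a sequence in an order drawn from a reveal schedule. If its predictions were *compatible*, meaning that they are the conditionals of one joint distribution, the order would not matter. Trained models are incompatible, and Anonymous (2026) showed that schedules with the same training objective can then generate very different text. That paper offers a hierarchy of remedies. At level $k$, two schedules must agree on their *path moments* through degree $k$: the probabilities that up to $k$ given prediction steps all occur.

The guarantee behind this hierarchy is perturbative. If every predicted probability is within a factor $1\pm\alpha$ of a compatible one, the outputs differ in total variation (TV) by at most $\sum_{j>k}\binom dj\alpha^j$. One bad context is enough to make this vacuous. On MDLM-OWT, the same paper measures mostly moderate compatibility defects together with a few enormous ones, which force $\alpha>0.999$ (its Appendix I.4). This suggests a question: how much do $k$ path moments guarantee for a predictor that is compatible only on average?

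The answer depends on whether the average is taken over data or over the model's own samples. It also depends on whether the schedule remembers its past.

**Contributions.** Let $1\le k<\lfloor d/2\rfloor$. Larger degrees identify the schedule (Anonymous, 2026, Theorem 22).

(i) **Under the training loss, higher moments do not improve the worst case.** The optimal bound is $1-\mathrm e^{-\mathcal E}$ for every $k$.

(ii) **Under rollout error, the optimal rate is $d\Lambda/k^2$.** The upper and lower bounds agree up to absolute constants for all $d$, $k$ and $\Lambda$. No probability floor is needed, and the alphabet size does not enter.

(iii) **Markov schedules need far fewer moments.** For $\Lambda\ge1$ and a small fixed error, arbitrary schedules require degree of order $\sqrt{d\Lambda}$. A Markov schedule is reproduced at degree $O(\Lambda\log^2d)$, and degree $\Omega(\Lambda)$ is necessary even for the uniform order.

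## 2 Background and Motivation

Order dependence has been both measured and analyzed. Yao (2026) reports large likelihood differences between reveal orders, Kim (2026) decomposes such differences into local swaps, and Zhang et al. (2026) study model error along order-dependent rollouts. The distinction between error on data and error on rollouts is familiar from imitation learning (Ross & Bagnell, 2010). Our closest predecessor is Anonymous (2026), from which we take the reveal interface, the moment hierarchy and the expansion around a compatible anchor. Besides the perturbative bound, it proves $\mathrm{TV}\le\mathcal E$ for schedules with equal first moments. We know of no earlier average-error bound that improves with $k$.

Laws with equal low-order marginals are also a classical subject, known as bounded indistinguishability (Bogdanov et al., 2016). The scale $\sqrt d$ appears in approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). The scale $\sqrt{d\Lambda}$ appears for threshold functions (Paturi, 1992), and for quantum simulation of a $d$-query algorithm whose answers can be guessed with $\Lambda$ mistakes (Lin & Lin, 2016). Here the object is the entire output law of a randomized generator. Its errors mix frequent small deviations with rare unbounded ones, and they are controlled under only one of the two input laws.

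Our proofs borrow several tools from this literature. Multiplying a local approximation by a polynomial cutoff follows Sherstov (2018). The Markov argument uses Razborov's (2009) proof of Bazzi's (2009) theorem. It also transfers low-degree approximations through a sampler, an approach used for graphical models by Chandrasekaran et al. (2026) and Feng et al. (2026). We begin with the average that training controls.

## 3 What the Training Loss Cannot Control

Do higher moments improve the guarantee given by a small training loss? They do not.

**Definition 1 (Matched schedules).** Fix $d\ge4$ positions and a finite alphabet. An *edge* $e=(S,i)$ reveals position $i\notin S$ when the visible set is $S\subset[d]$. An order $\pi$ is identified with its $d$ edges. A predictor supplies conditional probabilities $q_e(x)=q_i(x_i\mid x_S)$. A *schedule* is a law $\rho$ on orders, drawn independently of the tokens. The output laws are

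$$Q_\pi(x)=\prod_{e\in\pi}q_e(x),\qquad Q_\rho=\mathbb E_{\Pi\sim\rho}\,Q_\Pi .$$

Schedules $\rho,\sigma$ are *$k$-matched* if $\rho(A\subseteq\Pi)=\sigma(A\subseteq\Pi)$ for every set $A$ of at most $k$ edges.

A function of $\pi$ has *degree at most $k$* if it is a linear combination of indicators $\mathbf 1\{A\subseteq\pi\}$ with $|A|\le k$. Such functions have equal means under $k$-matched schedules, and the degree of a product is at most the sum of the degrees. Throughout, $c,C>0$ denote absolute constants that may change from line to line.

For a data law $\mu$, the excess training loss is $\mathcal E=\mathbb E_\rho\,\mathrm{KL}(\mu\|Q_\Pi)$. It is the same for any two 1-matched schedules.

**Theorem 2 (Exact training-loss bound).** All 1-matched schedules satisfy

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le1-\mathrm e^{-\mathcal E}.$$

For every $1\le k<\lfloor d/2\rfloor$ and every finite value of $\mathcal E$, equality is attained by $k$-matched schedules on a three-symbol alphabet. It is approached by full-support data and predictors.

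Both output laws dominate the geometric mean of the path laws, which gives the bound. The extremal predictor leaves the data distribution at its first step with probability $1-\mathrm e^{-\mathcal E}$, and then writes down a parity of the order (Appendix A). The loss charges for leaving, but not for anything written afterwards. This points to an average over the model's own contexts.

## 4 What $k$ Path Moments Guarantee

Once error is charged along rollouts, the guarantee improves quadratically in $k$.

### 4.1 The sharp rate

An *anchor* is a full-support joint law $P$, with conditionals $P_e$. A *rollout of $\rho$* is a pair $\Pi\sim\rho$, $X\sim Q_\Pi$.

**Definition 3 (Rollout incompatibility).** For an anchor $P$ and an edge $e=(S,i)$, put

$$v_e(x)=\tfrac12\sum_a\Big(\sqrt{q_i(a\mid x_S)}-\sqrt{P(X_i=a\mid x_S)}\Big)^2\in[0,1],\qquad V_\pi(x)=\sum_{e\in\pi}v_e(x).$$

The rollout incompatibility is $\Lambda=\Lambda(q,\rho)=\inf_P\mathbb E\,V_\Pi(X)$, with the expectation over a rollout of $\rho$.

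Each step contributes at most one, however large its likelihood ratio. Under the multiplicative hypothesis of Section 1, $\Lambda\le d\alpha^2/2$.

**Theorem 4 (Sharp moment rate).** For every predictor, every $k\ge1$ and all $k$-matched schedules,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le C\,\frac{d\,\Lambda(q,\rho)}{k^2}.\tag{1}$$

Moreover, for every anchor, with the probability over a rollout of $\rho$,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\Pr\{V_\Pi(X)>ck^2/d\}+C\mathrm e^{-ck^2/d}.\tag{2}$$

Conversely, for every $1\le k<\lfloor d/2\rfloor$ and $\lambda>0$, some binary predictor and $k$-matched schedules satisfy $\Lambda(q,\rho)\le\lambda$ and

$$\mathrm{TV}(Q_\rho,Q_\sigma)\ge c\min\{1,d\lambda/k^2\}.$$

The perturbative bound becomes informative at $k\approx d\alpha$. Equation (1) has the same threshold with the worst multiplicative error $\alpha$ replaced by the root-mean-square Hellinger error $\sqrt{\Lambda/d}$.

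The proof truncates the path expansion of $Q_\pi/P$. A martingale estimate shows that the truncation is accurate where $V$ is small, even with unbounded likelihood ratios. For fixed $x$, the quantity $V_\pi(x)$ has degree one, so a polynomial in $V$ can suppress the region where the truncation fails. A second polynomial transfers the remaining error from $\sigma$ to $\rho$, which is why nothing is assumed about rollouts of $\sigma$ (Appendix B). The extremal predictor reports the first few reversed pairs of positions and then stops reporting (Appendix C).

### 4.2 A bound without an anchor or data

Taking the model's own output law as the anchor gives an information bound.

**Corollary 5 (Order information).** Let $(\Pi,X)$ be a rollout of $\rho$, and let $\Pi'\sim\rho$ be independent of it. Every $\sigma$ that is $k$-matched with $\rho$ satisfies

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\frac{Cd}{k^2}\,I(\Pi;X)\le\frac{Cd}{k^2}\,\mathbb E\log\frac{Q_\Pi(X)}{Q_{\Pi'}(X)}.$$

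Indeed, $2v_e$ is at most the corresponding conditional KL divergence, so the chain rule gives $2\,\mathbb EV\le\mathbb E_\rho\mathrm{KL}(Q_\Pi\|P)$. Letting $P\to Q_\rho$ gives $2\Lambda\le I(\Pi;X)$. The second inequality is Jensen's.

Thus a model can separate $k$-matched schedules by a constant only if its text carries $\Omega(k^2/d)$ nats about the order. We next ask whether the schedules in common use are worst cases.

## 5 Why Markov Schedules Need Fewer Moments

A schedule is *Markov* if the law of the next position depends only on the currently visible set. Examples are the uniform order, Plackett–Luce orders, and every policy that reads only the mask.

**Theorem 6 (Markov moment rate).** Let $\rho$ be Markov, and let $\sigma$ be any schedule $k$-matched with it. For every predictor and anchor,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\Pr\{V_\Pi(X)>ck/\log^2d\}+C\mathrm e^{-ck/\log^2d},\tag{3}$$

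with the probability over a rollout of $\rho$. Consequently,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le C\,\frac{(1+\Lambda(q,\rho))\log^2d}{k}.$$

Conversely, let $\rho$ be uniform, $1\le k<\lfloor d/2\rfloor$ and $\lambda>0$. Some three-symbol predictor with $\Lambda(q,\rho)\le\lambda$ and some $k$-matched $\sigma$ have $\mathrm{TV}(Q_\rho,Q_\sigma)\ge\frac18\min\{1,\lambda/k\}$.

The factor $d$ in Theorem 4 pays for a cutoff that is a polynomial on all of $[0,d]$. For a Markov schedule we can build the cutoff from exponentials of $-V$ instead. These are products along the path, which the next result controls without any mixing assumption.

**Proposition 7 (Products along a Markov path).** Let $\rho$ be Markov and $k$-matched with $\sigma$. For all weights $g_e\in[0,1]$,

$$\Big|\mathbb E_\rho\prod_{e\in\Pi}g_e-\mathbb E_\sigma\prod_{e\in\Pi}g_e\Big|\le Cd^3\mathrm e^{-ck/\log d}.$$

A Markov path can be sampled by repeated bisection, so that each edge depends on only $\lceil\log_2d\rceil$ independent seeds. Avoiding a set of edges then becomes a conjunction of narrow tests. Appendix D proves both results.

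## 6 Conclusion

Path moments control generation even when some predictions are arbitrarily far from compatible. Under the training loss, degrees beyond the first add no worst-case guarantee until they identify the schedule. Under rollout incompatibility, the optimal rate is $d\Lambda/k^2$, and a Markov schedule reduces the dependence on length to logarithms.

These are worst-case results, and our constants are too large to give numerical certificates on short sequences. We do not know whether the factor $\log^2d$ in Theorem 6 is needed.

## A The training-loss bound

**Proof of the bound.** Let $G(x)=\exp\mathbb E_\rho\log Q_\Pi(x)=\prod_eq_e(x)^{\rho(e\in\Pi)}$, with $0^0=1$. This function is the same for $\sigma$, so Jensen's inequality gives $G\le\min\{Q_\rho,Q_\sigma\}$. By Jensen's inequality again,

$$1-\mathrm{TV}(Q_\rho,Q_\sigma)\ge\sum_xG(x)\ge\mathbb E_\mu\frac{G(X)}{\mu(X)}\ge\mathrm e^{-\mathcal E}.$$

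**Parity schedules.** We adapt the parity construction of Anonymous (2026). Put $\ell=2k+2\le d$. Let $\rho_+$ and $\rho_-$ be the uniform schedule conditioned on $(\pi_1,\dots,\pi_\ell)$ having an even or odd number of inversions.

Given at most $k$ edges, some pair of steps $(2j-1,2j)$ with $j\le k+1$ contains none of them. Swapping $\pi_{2j-1}$ and $\pi_{2j}$ flips the parity and changes the edges only at those two steps. Hence $\rho_+$, $\rho_-$ and the uniform schedule are all $k$-matched.

**The flag predictor.** Use the alphabet $\{0,1,2\}$. At the first step, write 1 with probability $p$ and 0 otherwise. At steps $2,\dots,\ell$, if a nonzero symbol is visible, write 1 or 2 according to whether $|\{j\in S:j>i\}|$ is even or odd. In all other cases write 0.

With probability $1-p$ the output is $0^d$. Otherwise the number of 2s has the parity of the inversion count. Therefore

$$\mathrm{TV}(Q_{\rho_+},Q_{\rho_-})=p,\qquad\mathrm{TV}(Q_{\mathrm{Unif}},Q_{\rho_+})=p/2.\tag{4}$$

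For $\mu=\delta_{0^d}$ we have $\mathcal E=-\log(1-p)$, which gives equality. For full support, mix every conditional with uniform noise of weight $\delta$, and mix $\mu$ with uniform noise of weight $\delta'$. Both sides converge as $\delta'\to0$ and then $\delta\to0$. This proves Theorem 2. □

## B The upper bound for arbitrary schedules

### B.1 Truncating the path expansion

Fix an anchor $P$ and put $r_e=q_e/P_e-1$. For an order $\pi$, write $r_t,v_t$ for the quantities at its $t$-th edge, and let $V_t=v_1+\dots+v_t$ and $V=V_d$. Define

$$M(\zeta)=\prod_{t=1}^d(1+\zeta r_t)=\sum_ja_j\zeta^j,\qquad L=M(1)=\frac{Q_\pi}{P},\qquad L_n=\sum_{j\le n}a_j .$$

For fixed $x$, the function $L_n$ has degree at most $n$ in $\pi$. Let

$$w(u)=w_\pi(u)=\mathbb E_P\min\{V,u\}.$$

Then $w$ is nondecreasing, $w(tu)\le tw(u)$ for $t\ge1$, and $P(V>1)\le w(1)$. We write $\mathbb E[Z;\Omega]$ for $\mathbb E[Z\mathbf 1_\Omega]$.

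**Lemma 8 (Truncation estimates).** For $n\ge1$, $u\ge1$ and $0<s\le1$:

(a) $\mathbb E_P[\,|L-L_n|;\,V\le u]\le C\,2^{-n}\mathrm e^{72u}w(u)$;

(b) $\mathbb E_P[\,|L_1|;\,1<V\le u]\le26\,w(u)$;

(c) $\mathbb E_P[\,|L_n|;\,1<V\le u]\le73(n+1)s^{-n}\mathrm e^{36su}w(1)$.

*Proof.* Reveal $X\sim P$ along $\pi$, with filtration $\mathcal F_t$. Then $r_t$ is a martingale difference and $V_t$ is $\mathcal F_{t-1}$-measurable. Put $b_t=\min\{|r_t|,r_t^2\}$. For $r\ge-1$ we have $(\sqrt{1+r}+1)^2\le6\max\{1,|r|\}$, so $b_t\le6(\sqrt{1+r_t}-1)^2$. Hence

$$\mathbb E[b_t\mid\mathcal F_{t-1}]\le12v_t,\qquad\mathbb E\sum_tb_t\mathbf 1\{V_t\le u\}\le12w(u).\tag{5}$$

For Euclidean vectors $y\ne0$ and $z$, the triangle and AM–GM inequalities give

$$\|y+z\|\le\|y\|+\frac{\langle y,z\rangle}{\|y\|}+\min\Big\{2\|z\|,\frac{\|z\|^2}{2\|y\|}\Big\}.\tag{6}$$

Fix $\zeta\in\mathbb C$ with $|\zeta|=s\le2$. Let $M_t$ be the product of the first $t$ factors of $M(\zeta)$, and let $Y_t=\|(1,M_t-1)\|$. The increment $\zeta r_tM_{t-1}$ has conditional mean zero and modulus at most $\sqrt2\,s|r_t|Y_{t-1}$. The last term of (6) is therefore at most $3sb_tY_{t-1}$.

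By (5), $Y_t\mathrm e^{-36sV_t}$ is a supermartingale starting at one. Thus

$$\mathbb E\big[(Y_d-1)\mathrm e^{-36sV}\big]\le\mathbb E\big[1-\mathrm e^{-36sV}\big]\le72\,w(1).$$

Let $\eta_s\ge0$ be the average of $Y_d-1$ over the circle $|\zeta|=s$. Then

$$\mathbb E[\eta_s;V\le u]\le72\,\mathrm e^{36su}w(1).\tag{7}$$

Cauchy's formula for $M-1$ and the concavity of $y\mapsto\sqrt{y^2-1}$ give, for $j\ge1$,

$$s^j|a_j|\le\sqrt{\eta_s^2+2\eta_s}\le1+\eta_s.\tag{8}$$

For $s\le1$ this yields $|L_n|\le(n+1)s^{-n}(1+\eta_s)$, and (7) proves (c).

For (a), put $B=\sum_tb_t$. We claim that

$$2^j|a_j|\le18(\eta_2+B)\qquad(j\ge2).\tag{9}$$

If $\eta_2+B\ge1/4$, this follows from (8). If $B=0$, it is trivial. Otherwise put $\theta=2\sqrt{\eta_2+B}\in(0,1)$. Now $B=\sum_tr_t^2$, and (8) gives $4a_1^2\le3\eta_2$, so $4(a_1^2+B)\le\theta^2$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and $a_1=\sum_tr_t$, on the circle $|\zeta|=2/\theta$ we have

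$$|M(\zeta)|\le\exp\big(|\zeta||a_1|+|\zeta|^2B/2\big)\le\mathrm e^{3/2}.$$

Cauchy's estimate gives $2^j|a_j|\le\mathrm e^{3/2}\theta^j\le\mathrm e^{3/2}\theta^2$, which proves (9). Summing (9) over $j>n$ and applying (5) and (7) proves (a).

For (b), let $Z=\sum_tr_t\mathbf 1\{V_t\le u\}$, with partial sums $Z_t$. Applying (6) to $(1,Z_t)$ and using (5) gives $\mathbb E[\sqrt{1+Z^2}-1]\le24w(u)$. On $\{V\le u\}$ we have $|L_1|=|1+Z|\le2+(\sqrt{1+Z^2}-1)$. Integrating over $\{1<V\le u\}$ proves (b). □

### B.2 From the anchor to the rollout

Lemma 8 averages under $P$. The next lemma returns to the model's own law. It is a variant of Hellinger chain-rule bounds such as that of Jayram (2009).

**Lemma 9 (Change of measure).** For every order, $w_\pi(1)\le11\,\mathbb E_{Q_\pi}V$.

*Proof.* Write $Q=Q_\pi$, and let $P_t,Q_t$ be the laws of the first $t$ revealed values. Put $H_t=\sum P_tQ_t/(P_t+Q_t)$, so $H_0=1/2$.

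Consider a history of length $t-1$ with masses $p,p'$ under $P,Q$ and next-symbol laws $\beta,\gamma$. Put $\tau=p/(p+p')$. Its contribution to $H_{t-1}-H_t$ is

$$\frac{pp'}{p+p'}\sum_a\frac{\tau(1-\tau)(\beta_a-\gamma_a)^2}{\tau\beta_a+(1-\tau)\gamma_a}\le p'\sum_a\big(\sqrt{\beta_a}-\sqrt{\gamma_a}\big)^2=2p'v_t .$$

Here Cauchy–Schwarz gives $\tau(1-\tau)(\sqrt{\beta_a}+\sqrt{\gamma_a})^2\le\tau\beta_a+(1-\tau)\gamma_a$. Summing over histories and steps,

$$\sum_x\frac{(P-Q)^2}{P+Q}=2-4H_d\le8\,\mathbb E_QV.$$

Finally, $P\le3Q+(P-Q)^2/(P+Q)$ pointwise. Multiply by $\min\{V,1\}$ and sum. □

### B.3 Cutting off large incompatibility

Let $R>0$, and let $f:[0,d]\to[0,1]$ satisfy

$$1-v/R\le f(v)\le R/v.\tag{10}$$

For $n\ge1$, put $D(v)=\Pr\{\mathrm{Bin}(2n+2,f(v))\ge n+1\}$. This is a polynomial of degree at most $2n+2$ in $f(v)$. Union bounds give

$$D(v)\le(4R/v)^{n+1},\qquad1-D(v)\le(4v/R)^{n+1}.\tag{11}$$

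Fix $u_0\ge1$ and define

$$\mathrm{err}_\pi=\mathbb E_P[\,|L-L_n|;V\le u_0]+\mathbb E_P[\,|L_n|D(V);V>u_0],$$

$$\Delta=\sum_xP(x)\,\big|\mathbb E_\rho[L_nD(V)]-\mathbb E_\sigma[L_nD(V)]\big|.$$

**Lemma 10 (Comparison inequality).** With the first expectation over a rollout of $\rho$,

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\mathbb E\big[1-D(V)\mathbf 1\{V\le u_0\}\big]+\mathbb E_\rho\,\mathrm{err}_\Pi+\mathbb E_\sigma\,\mathrm{err}_\Pi+\Delta.\tag{12}$$

Moreover:

(i) if $n=u_0=1$ and $R\ge1$, then $\mathrm{err}_\pi\le Cw_\pi(R)$;

(ii) if $n\ge200$, $u_0=n/200$ and $R\le n/3200$, then $\mathrm{err}_\pi\le Cn\,\mathrm e^{-n/4}w_\pi(1)$, and

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le\Pr\{V_\Pi(X)>R/8\}+Cn\,\mathrm e^{-n/4}+\Delta.\tag{13}$$

*Proof.* Put $\widetilde L=L\,D(V)\mathbf 1\{V\le u_0\}\le L$. For each $x$,

$$(\mathbb E_\rho L-\mathbb E_\sigma L)_+\le\mathbb E_\rho(L-\widetilde L)+|\mathbb E_\rho\widetilde L-\mathbb E_\sigma\widetilde L|.$$

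Sum against $P(x)$. The left side becomes TV, and $\mathbb E_P|\widetilde L-L_nD(V)|\le\mathrm{err}_\pi$. This proves (12).

For (i), Lemma 8(a) bounds the first part of $\mathrm{err}_\pi$, and Lemma 8(b) handles $1<V\le R$. On the shell $2^{j-1}R<V\le2^jR$ with $j\ge1$, we have $D(V)\le64\cdot4^{-j}$. By Lemma 8(b), this shell contributes at most $C4^{-j}w(2^jR)\le C2^{-j}w(R)$. Sum over $j$.

For (ii), Lemma 8(a) bounds the first part by $C2^{-n}\mathrm e^{0.36n}\,n\,w(1)$. On the shell $2^{j-1}u_0<V\le2^ju_0$ with $j\ge1$, we have $D(V)\le2^{-(j+1)(n+1)}$. By Lemma 8(c) with $s=2^{-j}$, this shell contributes at most

$$73(n+1)\,\mathrm e^{0.18n}\,2^{-(n+1)}\,2^{-j}\,w(1).$$

Summing proves the bound on $\mathrm{err}_\pi$. Since $R/8\le u_0$, (11) bounds the first term of (12) by $\Pr\{V>R/8\}+2^{-n-1}$. Together with $w(1)\le1$, this gives (13). □

### B.4 Proof of (1) and (2)

We may assume $k\le d$, because $d$-matched schedules coincide. Let $\lambda=\mathbb E\,V_\Pi(X)$ over a rollout of $\rho$, for the fixed anchor.

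For an integer $N\ge1$, put $R=d/N^2$ and take the Fejér kernel

$$f(d\sin^2\theta)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2=\frac1{N^2}\sum_{a,b=1}^N\cos\big(2(a-b)\theta\big).$$

This is a polynomial of degree $N-1$ with values in $[0,1]$ on $[0,d]$. The middle expression gives $f(v)\le R/v$. The last expression and $|\sin j\theta|\le|j||\sin\theta|$ give $1-f\le\frac13N^2\sin^2\theta$. So (10) holds.

We will choose parameters with

$$R\ge1,\qquad n+(2n+2)(N-1)\le k.\tag{14}$$

Then $L_nD(V)$ has degree at most $k$ for each $x$, and so $\Delta=0$.

**Transferring the error to $\rho$.** The polynomial $g(v)=vf(v)+R(1-f(v))$ has degree at most $N\le k$. It is a convex combination of $v$ and $R$, and by (10) each of its two terms is at most $\min\{v,R\}$. Thus

$$\min\{v,R\}\le g(v)\le2\min\{v,R\}.$$

Since $\mathbb E_\sigma g(V)=\mathbb E_\rho g(V)$ for each $x$, Lemma 9 gives

$$\mathbb E_\rho w_\Pi(R)+\mathbb E_\sigma w_\Pi(R)\le3\,\mathbb E_\rho w_\Pi(R)\le33R\lambda.\tag{15}$$

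Also, (11) implies $1-D(v)\le4v/R$. So the first term of (12) is at most $(4/R+1/u_0)\lambda$.

**Small degrees.** Take $n=u_0=1$ and $N=\min\{\lceil k/4\rceil,\lfloor\sqrt d\rfloor\}$. Then (14) holds. Lemma 10(i) and (15) give

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le CR\lambda\le C(1+d/k^2)\lambda.$$

This proves (1) whenever $k^2/d$ is at most an absolute constant. In that range (2) holds by enlarging $C$.

**Large degrees.** Put $\epsilon=1/3200$ and $n=\lfloor\epsilon k^2/(64d)\rfloor$. By the previous case we may assume $n\ge4/\epsilon$. Take $u_0=n/200$ and $N=\lceil\sqrt{d/(\epsilon n)}\rceil$. Since $\epsilon n\le d$,

$$1\le\epsilon n/4\le R\le\epsilon n,\qquad n+(2n+2)(N-1)\le4nN\le8\sqrt{dn/\epsilon}\le k.$$

So (14) holds. Lemma 10(ii) and (15) give

$$\mathrm{TV}(Q_\rho,Q_\sigma)\le C\lambda/n+Cn^2\mathrm e^{-n/4}\lambda\le Cd\lambda/k^2 .$$

Taking the infimum over anchors proves (1). Equation (13) with $\Delta=0$ proves (2). □

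## C The matching lower bound

Take product anchors that converge to $\delta_{0^d}$. Then $v_e\to1-\sqrt{q_i(0\mid x_S)}\le1-q_i(0\mid x_S)$. Hence every predictor satisfies

$$\Lambda(q,\rho)\le\mathbb E_{X\sim Q_\rho}|\{i:X_i\ne0\}|.\tag{16}$$

Let $m=\lfloor d/2\rfloor$. For $y\in\{0,1\}^m$, let $\pi_y$ reveal the pairs $\{2j-1,2j\}$ consecutively, with the even position first exactly when $y_j=1$. If $d$ is odd, position $d$ comes last. On these orders each edge indicator depends on at most one bit. Laws of $y$ with equal $k$-bit marginals therefore give $k$-matched schedules.

The predictor with *cap* $\kappa$ writes 1 at position $2j$ if position $2j-1$ is masked and fewer than $\kappa$ ones are visible. In all other cases it writes 0. Under $\pi_y$, its output has exactly $\min\{|y|,\kappa\}$ ones. We first find matched laws and a cap with

$$\mathrm{TV}(Q_\rho,Q_\sigma)\ge2/9,\qquad\mathbb E_\rho\min\{|y|,\kappa\}\le Ck^2/d.\tag{17}$$

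**The case $k^2\le m/2$.** We use a rescaled form of the construction of Špalek (2008). Put $b=\lfloor m/k^2\rfloor\ge2$ and $\mathcal Z=\{0,1,b,4b,\dots,k^2b\}$. This set has $k+2$ points, so the divided-difference weights

$$\omega_z=\prod_{z'\in\mathcal Z\setminus\{z\}}(z-z')^{-1}$$

annihilate polynomials of degree at most $k$. Normalize their positive and negative parts to get two laws of $|y|$, and draw $y$ uniformly given $|y|$. The conditional mean of a $j$-bit monomial is a polynomial of degree $j$ in $|y|$, so these laws are $k$-matched.

For $1\le j\le k$,

$$\Big|\frac{\omega_{j^2b}}{\omega_0}\Big|=\frac{2\,(k!)^2}{(k+j)!\,(k-j)!\,(j^2b-1)}\le\frac4{j^2b}.$$

These ratios sum to at most $7/b$, and $\omega_0,\omega_1$ have opposite signs. Let $\rho$ be the law that charges $y=0$. Then $\rho(y\ne0)\le7/b$ and $\rho(y=0)\ge(1+7/b)^{-1}\ge2/9$, while $\sigma(y=0)=0$. The cap $\kappa=1$ gives (17).

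**The case $k^2>m/2$.** Paturi (1992) proved the following, for an absolute $c_0>0$. For every integer $1\le\kappa\le m/2$, a real polynomial within $1/3$ of $\mathbf 1\{|y|\ge\kappa\}$ on $\{0,1\}^m$ has degree at least $c_0\sqrt{m\kappa}$. Put $\kappa=\lfloor k^2/(c_0^2m)\rfloor+1\le Ck^2/d$.

If $\kappa\le m/2$, no polynomial of degree at most $k$ achieves this error. Linear programming duality gives a signed measure $\phi$ with $\|\phi\|_1=1$ that annihilates these polynomials and has $\phi(|y|\ge\kappa)>1/3$. The laws $2\phi_+$ and $2\phi_-$ satisfy (17).

If $\kappa>m/2$, use the cap $m\le2\kappa$ and the uniform laws on even and odd $|y|$. They are $k$-matched because $k<m$, and their outputs have disjoint supports.

**Dilution.** Replace $\rho,\sigma$ by $p\rho+(1-p)\delta_{\pi_0}$ and $p\sigma+(1-p)\delta_{\pi_0}$, where $\pi_0$ is the order with $y=0$. This preserves matching and multiplies both left sides of (17) by $p$. Choose $p=\min\{1,d\lambda/(Ck^2)\}$, with $C$ from (17), and apply (16). This completes the proof of Theorem 4. □

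## D Markov schedules

A schedule is Markov exactly when its probabilities are proportional to a product of nonnegative edge weights. Conditioning on an event $\{A\subseteq\Pi\}$ of positive probability therefore preserves the Markov property. For $|A|\le k$, it also turns $k$-matched schedules into $(k-|A|)$-matched ones. Put $h=\lceil\log_2d\rceil$.

### D.1 Approximating an avoidance event

We use the following consequence of the switching lemma (Håstad, 1986; Linial et al., 1993; O'Donnell, 2014, Section 4.4). If $\psi:\{0,1\}^N\to\{0,1\}$ is a conjunction of functions of at most $h$ bits each, then its Fourier coefficients satisfy

$$\sum_{|I|>j}\widehat\psi(I)^2\le C\mathrm e^{-cj/h}.\tag{18}$$

**Lemma 11 (Mean-square approximation).** Let $\rho$ be Markov, and let $\Omega$ be the event that $\Pi$ avoids a given set of edges. For every $j\ge0$, some function $p$ of degree at most $j$ satisfies

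$$\mathbb E_\rho(\mathbf 1_\Omega-p)^2\le\varepsilon_j:=C\mathrm e^{-cj/h}.$$

*Proof.* Let $S_t$ be the visible set after $t$ steps. Bisect $(0,d]$ recursively down to single steps. To each internal interval $J=(s,t]$ with splitting time $u$, attach an independent seed $U_J$. The seed is a table containing, for each feasible value of $(S_s,S_t)$, an independent draw from $\rho(S_u\mid S_s,S_t)$.

By the Markov property, reading these tables from the root downwards produces an order with law $\rho$. The edge at a given step depends only on the seeds of that step's ancestors, of which there are at most $h$. So $\mathbf 1_\Omega=\Psi(U)$ is a conjunction of functions of at most $h$ seeds each.

Let $\Psi=\sum_T\Psi_T$ be the orthogonal (Efron–Stein) decomposition, where $\Psi_T$ depends on the seeds in $T$. Take independent copies $U^0,U^1$, and apply (18) to $\psi(y)=\Psi((U_J^{y_J})_J)$. For a mean-zero basis function $\varphi$ of one seed,

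$$\varphi(U_J^{y_J})=\frac{\varphi(U_J^0)+\varphi(U_J^1)}2+(-1)^{y_J}\frac{\varphi(U_J^0)-\varphi(U_J^1)}2 .$$

Expanding $\Psi$ in an orthonormal product basis therefore gives

$$\mathbb E\,\widehat\psi(I)^2=\sum_{T\supseteq I}2^{-|T|}\|\Psi_T\|_2^2 .$$

If $|T|>2i$, at least half of the subsets of $T$ have more than $i$ elements. Hence $\sum_{|T|>2i}\|\Psi_T\|_2^2\le2C\mathrm e^{-ci/h}$.

Put $i=\lfloor j/6\rfloor$ and $p=\mathbb E[\sum_{|T|\le2i}\Psi_T\mid\Pi]$. Jensen's inequality gives the error bound.

It remains to bound the degree. The event $\{\Pi=\pi\}$ prescribes one entry of each table. Given this event, the seeds are independent, and the law of $U_J$ depends only on $(S_s,S_u,S_t)$. Thus $\mathbb E[\Psi_T\mid\Pi]$ is a function of at most $3|T|$ visible sets, which we extend by zero to infeasible values. Each indicator $\mathbf 1\{S_t=S\}$ has degree at most one, so $p$ has degree at most $6i\le j$. □

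### D.2 Proof of Proposition 7

Forbid each edge independently with probability $1-g_e$. By averaging, it suffices to treat the event $\Omega$ of avoiding a fixed edge set $F$. We may assume $k\ge3$ and discard from $F$ the edges of probability zero. Put $j=\lfloor(k-3)/2\rfloor$.

For $e\in F$, let $\Omega_e$ be the event that no edge of $F$ occurs at a step earlier than that of $e$. Decomposing by the first forbidden edge gives

$$1-\mathbf 1_\Omega=\sum_{e\in F}\mathbf 1\{e\in\Pi\}\,\mathbf 1_{\Omega_e}.\tag{19}$$

Let $p_e$ be the degree-$j$ approximation of $\mathbf 1_{\Omega_e}$ that Lemma 11 provides under $\rho(\cdot\mid e\in\Pi)$. Following Razborov (2009), set

$$p=1-\sum_{e\in F}\mathbf 1\{e\in\Pi\}\,p_e .$$

Since $p=1$ on $\Omega$, we have $p^2-\mathbf 1_\Omega=(p-\mathbf 1_\Omega)^2\ge0$. A path has $d$ edges, so (19) and Cauchy–Schwarz give

$$\mathbb E_\rho(p-\mathbf 1_\Omega)^2\le d\sum_{e\in F}\rho(e\in\Pi)\,\varepsilon_j\le d^2\varepsilon_j .$$

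The degree of $p^2$ is at most $2j+2\le k-1$. Hence

$$\sigma(\Omega)\le\mathbb E_\sigma p^2=\mathbb E_\rho p^2\le\rho(\Omega)+d^2\varepsilon_j .$$

This argument used only $(k-1)$-matching. It therefore applies to each $\Omega_e$ under the two schedules conditioned on $e\in\Pi$. Summing those inequalities through (19) gives $1-\sigma(\Omega)\le1-\rho(\Omega)+d^3\varepsilon_j$. The two bounds prove the proposition. □

### D.3 Proof of Theorem 6

Put $n=\lfloor c_1k/\log^2d\rfloor$, for a small absolute constant $c_1$. If $n<200$, then (3) holds by enlarging $C$. Otherwise apply Lemma 10(ii) with $R=n/3200$ and $f(v)=\mathrm e^{-v/R}$, which satisfies (10). It remains to bound $\Delta$.

Expanding the binomial probability gives $D=\sum_i\gamma_if^i$ with $\sum_i|\gamma_i|\le3^{2n+2}$. For fixed $x$,

$$L_nD(V)=\sum_i\gamma_i\sum_{|A|\le n}\Big(\prod_{e\in A}r_e\Big)\,\mathbf 1\{A\subseteq\pi\}\prod_{e\in\pi}\exp(-iv_e/R).$$

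In each term, condition on $A\subseteq\Pi$ and apply Proposition 7 at degree $k-n$. Sets $A$ of probability zero contribute nothing. If $A$ lies on a path, then $\mathbb E_P\prod_{e\in A}|r_e|\le2^{|A|}$, because each factor has conditional mean at most two. Also $\sum_{|A|=j}\rho(A\subseteq\Pi)=\binom dj$. Therefore

$$\Delta\le3^{2n+2}(2d+1)^n\cdot Cd^3\mathrm e^{-c(k-n)/\log d}.$$

The factor multiplying the last exponential is at most $\exp(Cn\log d)$, while $k\ge n\log^2d/c_1$. For small enough $c_1$, this gives $\Delta\le\mathrm e^{-n}$, and (13) proves (3). Markov's inequality, the bound $\mathrm e^{-t}\le1/t$ and the infimum over anchors give the second bound of the theorem.

For the converse, use the flag predictor of Appendix A with $p=\min\{1,\lambda/(2k+2)\}$, and take $\sigma=\rho_+$. By (16), $\Lambda(q,\mathrm{Unif})\le p(2k+2)\le\lambda$. By (4), the output laws differ by $p/2\ge\frac18\min\{1,\lambda/k\}$. □
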